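\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cJ}{\mathcal{J}}

\title{Size-independent Broadcast Control for Symmetric Semiconcave Tasks,\\ with a Nearly Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Broadcast control coordinates $N$ agents through one short signal. However, the pseudo-perturbation-based broadcast control (PBC) law with $K$ virtual actions per step can need of the order of $N/K$ steps. This paper removes the growth in $N$ when the agents are interchangeable. The objective is a black box that is permutation invariant, semiconcave, and confines the agents to the unit cube of $\R^n$, with $n$ fixed. Each agent knows its own position, and the supervisor observes all positions. Three results are proven. First, a new broadcast law reaches an $\varepsilon$-stationary configuration, with probability at least $2/3$, in $O((1+\min\{N,\varepsilon^{-n}\}/K)\,\varepsilon^{-2})$ expected steps, using $O(K\log(1/\varepsilon))$ broadcast bits per step. Second, no law, even a centralized one, improves this worst-case time by more than a power of $\log(1/\varepsilon)$, provided that $N\ge C\log(1/\varepsilon)$ and $K$ is at most polynomial in $1/\varepsilon$. Third, the law solves assignment to unknown targets globally, to accuracy $\varepsilon$, with $O(\varepsilon^{-n}\log(1/\varepsilon))$ expected evaluations for every $N$. The same holds for equal-mass coverage when $N\ge C\varepsilon^{-n-2}$.
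\end{abstract}

\noindent\textbf{Keywords:} Broadcast control; Multi-agent systems; Derivative-free optimization; Permutation invariance; Oracle complexity.

\section{Introduction}

In a large swarm, it is impractical to compute and deliver a separate command for every agent. Broadcast control (BC) \cite{Azuma} offers an alternative. A supervisor evaluates a global objective and sends the same signal to identical agents, which never communicate with one another. The agents then perform simultaneous perturbation stochastic approximation \cite{Spall}. Ito, Kamal, Yoshimura and Azuma \cite{Ito} developed this scheme into the pseudo-perturbation-based broadcast control (PBC) law. It evaluates $K$ virtual random actions per step and thereby saves time and motion.

The purpose of these laws is scalability. Their signal is short, but the number of signals grows with the number $N$ of agents. We show in Section~\ref{sec:drawback} that the PBC law needs of the order of $N/K$ steps even to gather the agents at one point. For general objectives, such growth cannot be avoided. An $\varepsilon$-stationary point of a smooth function of $d$ variables can be found with $O(d\varepsilon^{-2})$ function values \cite{NS}, and Xia and Yuan \cite{XY} proved that this is optimal when $d\ge C\varepsilon^{-2}\log(1/\varepsilon)$. Position-dependent commands whose size is independent of $N$ have been used to regulate moments of a swarm \cite{BK}, to navigate it safely \cite{JCX}, and to stabilize mean-field models \cite{MF}. Those designs rely on an explicit model of the task. Two questions remain. Can a task that is known only through its values be completed at a cost independent of $N$? How many virtual actions per step are useful?

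This paper answers both questions for semiconcave tasks in a bounded workspace that do not distinguish between agents. We propose the \emph{cell-based broadcast control} (CBC) law, whose virtual actions translate and dilate the agents in small cells of the workspace. In expectation, each round of this law gains a constant fraction of the decrease guaranteed for a centralized gradient step, up to an error of order $\varepsilon^2$. A round costs $O(\min\{N,\varepsilon^{-n}\})$ evaluations, where $n$ is the dimension of the workspace. No mean-field limit is taken, and the bounds hold for every $N$. We then prove that the resulting time is optimal among all laws, up to logarithmic factors, in the range stated in Table~\ref{tab:time}.

\begin{table}[h]
\centering
\caption{Worst-case number of steps for the tasks of Section~\ref{sec:target}. The last row assumes small $\varepsilon$, $N\ge C\log(1/\varepsilon)$, and $K$ at most polynomial in $1/\varepsilon$.}
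\label{tab:time}
\medskip
\begin{tabular}{|l||l|l|}
\hline
PBC law & $\Omega(N/K)$, already at constant accuracy & Proposition~\ref{prop:pbc}\\ \hline
CBC law & $O\big((1+\min\{N,\varepsilon^{-n}\}/K)\,\varepsilon^{-2}\big)$ & Theorem~\ref{thm:upper}\\ \hline
Any law & $\Omega\big((1+\min\{N,\varepsilon^{-n}\}/K)\,\varepsilon^{-2}/\log^{C}(1/\varepsilon)\big)$ & Theorem~\ref{thm:lower}\\ \hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. Bounding a monotone map by its nearby averages is classical \cite{AA}, and we use a discrete form of this principle. Finite differences of a nonsmooth convex function at a random base point were used in \cite{LSV}. M\'erigot, Santambrogio and Sarrazin \cite{MSS} showed that, for well-separated point clouds, the exact gradient of a transport cost controls its value up to an additive error. Our lower bound follows the tradition of hidden descending paths \cite{Vavasis,BM} and random chains \cite{Carmon}. Nested paths appear in \cite{OPW}. The use of one block of coordinates to hide the stages, and a second block to make each stage expensive, appears in \cite{XY}. These lower bounds do not concern permutation-invariant objectives. Here the whole hard instance must be encoded in unlabeled points of a fixed cube, and this restriction produces the factor $\varepsilon^{-n}$.

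Section~\ref{sec:problem} formulates the problem and identifies the limitation of the PBC law. Section~\ref{sec:cbc} presents the CBC law and the upper and lower bounds. Section~\ref{sec:examples} treats assignment and coverage, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

\textbf{Notation:}
The Euclidean norm and inner product are $|\cdot|$ and a dot. For configurations $x=(x_1,\dots,x_N)\in(\R^n)^N$ we use the per-agent normalization
\[
\langle x,x'\rangle:=\frac1N\sum_{i=1}^N x_i\cdot x_i',\qquad \|x\|^2:=\langle x,x\rangle ,
\]
and $\nabla J$ is the gradient for this inner product. The workspace is $\Omega:=[0,1]^n$, and $\Pi$ is the projection onto it. The standard basis of $\R^n$ is $e_1,\dots,e_n$, and $\mathbf 1:=\sum_ke_k$. The symbols $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend only on $n$, and in the lower bound also on an exponent $p$.

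\section{Problem setting via review of the PBC}\label{sec:problem}

\subsection{Target systems and the main problem}\label{sec:target}

We consider $N$ agents with the dynamics
\begin{equation}
x_i(t+1)=x_i(t)+u_i(t),\qquad x_i(t)\in\R^n,\quad x(0)\in\Omega^N .
\end{equation}
Their total moving distance is $D(t):=\sum_{s<t}\sum_i|u_i(s)|$. Let $\cJ$ be the class of objectives $J:(\R^n)^N\to\R$ that satisfy the following conditions.
\begin{itemize}
\item[(a1)] \emph{Symmetry.} $J$ is invariant under permutations of the agents.
\item[(a2)] \emph{Semiconcavity.} $J(x)-\frac12\|x\|^2$ is concave.
\item[(a3)] \emph{Confinement.} Replacing any one $x_i$ by $\Pi x_i$ does not increase $J$.
\end{itemize}
The condition (a2) bounds the curvature from above only. It therefore admits the kinks that arise from a minimum over assignments or formations. Stationarity is measured by the steepest rate of descent,
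\[
|\partial J|(x):=\limsup_{x'\to x}\frac{\max\{J(x)-J(x'),0\}}{\|x-x'\|},
\]
which equals $\|\nabla J(x)\|$ wherever $J$ is differentiable. We call $x$ \emph{$\varepsilon$-stationary} if $|\partial J|(x)\le\varepsilon$.

A \emph{$K$-action law} learns about $J$ only through its values. At each step $t$, it uses past data and a random seed to select the state $x(t)$ (for $t\ge1$) and at most $K$ virtual configurations anywhere in $(\R^n)^N$. It then receives the values of $J$ at all of these configurations. It stops at a random step $\tau$. The law \emph{achieves accuracy $\varepsilon$} if, for all $J\in\cJ$ and $x(0)\in\Omega^N$, the state $x(\tau)$ is $\varepsilon$-stationary with probability at least $2/3$.

A $K$-action law is a \emph{broadcast law} if it meets the three requirements of \cite{Ito}: the agents exchange no messages, their local controllers are identical, and they all receive the same signal. As in \cite{Ito}, the supervisor observes the states and evaluates $J$. We also let each local controller read its own state $x_i$. A PBC agent reports this state to the supervisor but does not use it in its control law.

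\medskip
\noindent\textbf{Main problem:} Determine the least worst-case expected time of a $K$-action law that achieves accuracy $\varepsilon$, and attain this time with a broadcast law.

\subsection{Review of the PBC law}

Under the PBC law, each agent draws independent uniform sign vectors $\sigma_i^{(1)}(t),\dots,\sigma_i^{(K)}(t)\in\{-1,1\}^n$. The broadcast signal and the inputs are
\begin{equation}\label{eq:pbc}
\nu^{(k)}(t)=J\big(x(t)+c(t)\sigma^{(k)}(t)\big)-J(x(t)),\qquad
u_i(t)=-\frac{a(t)}{Kc(t)}\sum_{k=1}^K\nu^{(k)}(t)\,\sigma_i^{(k)}(t),
\end{equation}
where $a(t)$ and $c(t)$ are gains. The analysis in \cite{Ito} addresses asymptotic convergence and, under convexity assumptions, monotone improvement in $K$. It gives no bound on the time in terms of $N$.

\subsection{Drawback of the PBC law}\label{sec:drawback}

\begin{prop}[Linear growth of the time]\label{prop:pbc}
Let $J(x)=\frac12\|x-x^\circ\|^2\in\cJ$, where $x^\circ$ places all agents at the center of $\Omega$. There is an $x(0)\in\Omega^N$ such that the law \eqref{eq:pbc}, with any gains, satisfies $\E\|\nabla J(x(t))\|^2\ge n/8$ for all $t\le nN/(2K)$.
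\end{prop}
\begin{proof} See Appendix~\ref{app:pbc}. \end{proof}

The PBC law thus broadcasts $\Omega(N)$ numbers in total, the same order as one round of unicast commands. The reason is that its perturbations are unrelated to the positions of the agents.

\section{Proposed method: cell-based broadcast control law}\label{sec:cbc}

Section~\ref{sec:overview} defines the law. Section~\ref{sec:upper} bounds its costs, and Section~\ref{sec:lower} shows that its time is nearly optimal.

\subsection{Overview of the CBC law}\label{sec:overview}

The starting point is that exchanging two agents leaves $J$ unchanged. Together with (a2), this forces the gradient $g=\nabla J(x)$ to satisfy
\begin{equation}\label{eq:swap}
(g_i-g_j)\cdot(x_i-x_j)\le|x_i-x_j|^2\qquad\text{for all }i,j .
\end{equation}
Hence an agent cannot be pulled strongly in some direction unless the agents just ahead of it are also pulled strongly. If enough agents lie ahead of it, a few collective virtual actions detect this pull. A small random displacement creates this situation for all but a few agents.

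Fix a cell size $h\le1/2$ such that $1/h$ is an integer, and put
\[
a:=\frac1{5n},\qquad c:=h^4,\qquad A:=4e^{n+1},\qquad B:=2n(n+3).
\]
The \emph{cells} are the cubes $o+[0,h)^n$ with $o\in h\mathbb Z^n$. The \emph{core cells} are those contained in $[-1,2)^n$. The \emph{partners} of a cell $Q$ are the $2n$ cells $Q\pm(n+1)he_k$. For a point $\xi$ in the cell with corner $o$, define one dilation field and $n$ translation fields,
\[
v_0(\xi):=\mathbf 1+(\xi-o)/h,\qquad v_k(\xi):=e_k\quad(k=1,\dots,n).
\]
They satisfy $|v_k(\xi)|^2\le 4n$ and $\sum_{k=0}^n|v_k(\xi)|^2\le5n$.

One \emph{round} of the CBC law maps $x\in\Omega^N$ to $x^+\in\Omega^N$ as follows.
\begin{enumerate}
\item \textbf{Spreading.} Agent $i$ moves to $z_i:=x_i+h\zeta_i$. All components of $\zeta$ are independent, with density $\frac12e^{-|s|}$.

\item \textbf{Grouping.} Let $N_Q$ be the number of agents in the cell $Q$. A core cell $Q$ is \emph{irregular} if $N_Q>AN_{Q'}$ for some partner $Q'$, and is \emph{regular} otherwise. Each agent in an irregular cell forms a group by itself. In every other nonempty cell that is a core cell or a partner of one, all agents form one group. The remaining agents are ungrouped. For a group $G$, let $p_G:=|G|/N$. For $k=0,\dots,n$, let $\sigma^{G,k}_i:=v_k(z_i)$ if $i\in G$, and $\sigma_i^{G,k}:=0$ otherwise.

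\item \textbf{Virtual actions.} The supervisor draws independent $\theta_{G,k}$, uniform on $\{0,c,\dots,h^2-c\}$, and forms the virtual base point $\hat z:=z+\sum_{G,k}\theta_{G,k}\sigma^{G,k}$. If $p_G\ge h^{n+2}$, it computes
\begin{equation}\label{eq:fd}
\frac{J(\hat z+c\sigma^{G,k})-J(\hat z)}{c\,p_G},
\end{equation}
clips this number to $[-B,B]$, and rounds it to the nearest multiple $\nu_{G,k}$ of $h$. If $p_G<h^{n+2}$, it sets $\nu_{G,k}:=0$.

\item \textbf{Broadcast.} For each group, the supervisor broadcasts a region and the numbers $\theta_{G,k}$ and $\nu_{G,k}$. The region is the cell of the group or, for an agent in an irregular cell, the largest dyadic subcube of the cell that contains this agent and no other. Each agent keeps the entry whose region contains $z_i$, if there is one, and moves to
\[
x_i^+:=\Pi\Big(\hat z_i-a\sum_{G,k}\nu_{G,k}\,\sigma_i^{G,k}\Big).
\]
\end{enumerate}
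In a \emph{terminal round}, the agents move to $\hat z$ instead and stop. A round may last several steps, during which the agents wait. We allow $K$ evaluations and $K\lceil\log_2(1/\varepsilon)\rceil$ broadcast bits per step. The law satisfies the three requirements, and none of its parameters depends on $N$.

\subsection{Theoretical analysis of the CBC law: costs independent of the system size}\label{sec:upper}

\begin{thm}[Performance per round]\label{thm:round}
Let $J\in\cJ$, $N\ge1$ and $x\in\Omega^N$. Suppose that each evaluation of $J$ has an arbitrary error of magnitude at most $h^{n+7}$. Then $J$ is almost surely differentiable at $\hat z$, and one round has the following properties.
\begin{enumerate}
\item[(i)] $\E J(\hat z)\le J(x)+Ch^2$ and $\E J(x^+)\le \E J(\hat z)-\kappa\,\E\|\nabla J(\hat z)\|^2+Ch^2$.
\item[(ii)] The expected number of evaluations is at most $C\min\{N,h^{-n}\}$. The expected number of broadcast bits is at most $C\min\{N,h^{-n}\}\log(1/h)$.
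\item[(iii)] The expected moving distance, averaged over the agents, is at most $C(\E\|\nabla J(\hat z)\|^2)^{1/2}+Ch$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{app:round}. \end{proof}

\begin{rem}
A centralized step along the exact gradient guarantees the decrease $\frac12\|\nabla J\|^2$ and involves $nN$ partial derivatives. Theorem~\ref{thm:round} recovers a constant fraction of it, up to $Ch^2$, from $O(h^{-n})$ values. The required precision of these values is also independent of $N$.
\end{rem}

\begin{thm}[Size-independent coordination]\label{thm:upper}
Let $0<\varepsilon\le1/2$, $N\ge1$ and $K\ge1$. Set $1/h=\lceil C_*/\varepsilon\rceil$, where $C_*$ is a sufficiently large constant that depends only on $n$. Choose the index of the terminal round uniformly from $\{1,\dots,h^{-2}\}$. Then the CBC law achieves accuracy $\varepsilon$, and for all $J\in\cJ$ and $x(0)\in\Omega^N$,
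\begin{equation}\label{eq:upper}
\E\tau\le C\Big(1+\frac{\min\{N,\varepsilon^{-n}\}}{K}\Big)\frac1{\varepsilon^{2}},\qquad \frac{\E D(\tau)}{N}\le\frac C\varepsilon .
\end{equation}
The evaluation errors of Theorem~\ref{thm:round} are allowed.
\end{thm}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

\begin{rem}
For every $N$, the whole task uses $O(\varepsilon^{-n-2})$ evaluations and $O(\varepsilon^{-n-2}\log(1/\varepsilon))$ broadcast bits in expectation. These bounds do not include the cost of observing the $N$ states, which is needed once per round, or the cost of computing one value of $J$.
\end{rem}

\subsection{Theoretical analysis of the CBC law: near-optimality}\label{sec:lower}

One might hope to reuse information between rounds, so that the factors $\varepsilon^{-n}$ and $\varepsilon^{-2}$ would add rather than multiply. The next theorem excludes this, even with unlimited communication, memory and computation.

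\begin{thm}[Lower bound for all laws]\label{thm:lower}
Fix $n\ge1$ and $p\ge0$. There are constants $C$ and $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $N\ge C\log(1/\varepsilon)$ and $1\le K\le\varepsilon^{-p}$, then every $K$-action law that achieves accuracy $\varepsilon$ from exact values satisfies, for every $x(0)\in\Omega^N$,
\begin{equation}\label{eq:lower}
\sup_{J\in\cJ}\E\tau\ \ge\ \Big(1+\frac{\min\{N,\varepsilon^{-n}\}}{K}\Big)\frac{1}{\varepsilon^{2}\log^C(1/\varepsilon)} .
\end{equation}
\end{thm}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\begin{rem}
In this range, Theorems~\ref{thm:upper} and~\ref{thm:lower} solve the main problem up to logarithmic factors. The optimal time decreases in proportion to $1/K$ until $K\approx\min\{N,\varepsilon^{-n}\}$, and then saturates. Moreover, a centralized unicast system is no faster than a broadcast system, up to the same factors.
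\end{rem}

\begin{rem}
The hard objectives have concave kinks, as the assignment objective does. We do not claim \eqref{eq:lower} for the differentiable members of $\cJ$. For those, a minimizer among the configurations $x_1=\dots=x_N$ is stationary by symmetry, so stationarity alone is a weak requirement. The descent guarantee of Theorem~\ref{thm:round} applies in both cases.
\end{rem}

\section{Examples of coordination tasks}\label{sec:examples}

The following objectives are anonymous versions of the three tasks in \cite{Ito}. Each is a symmetric minimum of quadratics with unit Hessian and centers in $\Omega^N$, and therefore belongs to $\cJ$. Below, $\pi$ ranges over all permutations.
\begin{enumerate}
\item \textbf{Assignment.} For targets $y_1,\dots,y_N\in\Omega$, let $J(x)=\min_\pi\frac1{2N}\sum_i|x_i-y_{\pi(i)}|^2$.
\item \textbf{Formation selection.} For a finite family $Y\subset\Omega^N$ of formations with prices $V(y)$, let
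$J(x)=\min_{y\in Y}\{V(y)+\min_\pi\frac1{2N}\sum_i|x_i-y_{\pi(i)}|^2\}$.
\item \textbf{Equal-mass coverage.} For a probability measure $\rho$ on $\Omega$, let
\begin{equation}\label{eq:cover}
J(x)=\min\frac1{2N}\sum_i\int|x_i-q|^2\,\rho_i(dq),
\end{equation}
where the minimum is over probability measures $\rho_1,\dots,\rho_N$ with average $\rho$.
\end{enumerate}
In the first and third tasks, $\sqrt{2J(x)}$ is the quadratic Wasserstein distance between the swarm and the target. For these two tasks, the CBC law converges globally although the target is unknown.

\begin{thm}[Global achievement of assignment and coverage]\label{thm:global}
Let $0<\varepsilon\le1/2$, and choose $h$ as in Theorem~\ref{thm:upper}. Let $J$ be an assignment objective with any $N$, or an equal-mass coverage objective with $N\ge h^{-n-2}$. For every $x(0)\in\Omega^N$, the state $x$ after $\lceil C\log(1/\varepsilon)\rceil$ rounds satisfies $\E[2J(x)]\le\varepsilon^2$. The expected number of evaluations is $O(\min\{N,\varepsilon^{-n}\}\log(1/\varepsilon))$. The expected moving distance, averaged over the agents, is $O(\sqrt{J(x(0))}+\varepsilon\log(1/\varepsilon))$.
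\end{thm}
\begin{proof} See Appendix~\ref{app:global}. \end{proof}

\begin{rem}
Labeled formations violate (a1). The Voronoi coverage objective of \cite{Ito} does not satisfy (a2) with a constant independent of $N$, because a single agent may serve a large region. Our results do not cover these two cases. We also do not claim that the evaluation count of Theorem~\ref{thm:global} is optimal for its two tasks.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

For symmetric semiconcave tasks in a bounded workspace, broadcast control can be made independent of the system size if each agent uses its own position. Theorems~\ref{thm:round} and~\ref{thm:upper} bound the time, the evaluations, the broadcast bits and the average moving distance uniformly in $N$. Theorem~\ref{thm:lower} shows that the time is optimal up to logarithmic factors for $N\ge C\log(1/\varepsilon)$ and polynomially bounded $K$. Theorem~\ref{thm:global} gives global guarantees for assignment and for equal-mass coverage by large swarms.

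The constants grow at least exponentially in $n$ and have not been optimized. Collision avoidance, agents with nonlinear dynamics, and the exact logarithmic factors are left for future research.

\appendix

\section{Proof of Proposition~\ref{prop:pbc}}\label{app:pbc}

Draw $x(0)$ uniformly from $\{0,1\}^{nN}$. Let $H$ be the span of the sign vectors drawn in the first $\lfloor nN/(2K)\rfloor$ steps. This subspace is independent of $x(0)$, and $\dim H\le nN/2$. For $t\le nN/(2K)$, \eqref{eq:pbc} gives $x(t)-x(0)\in H$. Hence $\|\nabla J(x(t))\|=\|x(t)-x^\circ\|$ is at least the distance from $x(0)-x^\circ$ to $H$. The components of $x(0)-x^\circ$ are independent, with mean $0$ and variance $1/4$. The expected square of that distance is therefore at least $(nN/2)/(4N)=n/8$. Some fixed $x(0)$ attains this average. \qed

\section{Proof of Theorem~\ref{thm:round}}\label{app:round}

By (a2), $J$ is continuous and almost everywhere differentiable. At every $x$ it has a \emph{supergradient} $g$, that is,
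\begin{equation}\label{eq:super}
J(x+u)\le J(x)+\langle g,u\rangle+\tfrac12\|u\|^2\qquad\text{for all }u .
\end{equation}
At a point of differentiability, $g=\nabla J(x)$.

\begin{lem}[Basic properties]\label{lem:basic}
Every supergradient $g$ at $x$ satisfies \eqref{eq:swap} and $|g_i|\le\max_{q\in\Omega}|x_i-q|$. Moreover, $J(x)-\min J\le n/2$ for $x\in\Omega^N$.
\end{lem}
\begin{proof}
Apply \eqref{eq:super} to the displacement that exchanges $x_i$ and $x_j$. By (a1), this gives \eqref{eq:swap}.

By (a3), $J$ has a global minimizer in $\Omega^N$. Taking $u=-g$ in \eqref{eq:super} shows that the supergradient vanishes there. Applying \eqref{eq:super} at the minimizer gives the last claim.

Finally, let $f$ be $NJ$ as a function of the position of agent $i$ alone. By the same argument, $f$ has a minimizer $q\in\Omega$, and $f(x_i)\le f(q)+\frac12|x_i-q|^2$. Also $f(q)\le f(x_i-g_i)\le f(x_i)-\frac12|g_i|^2$. Hence $|g_i|\le|x_i-q|$.
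\end{proof}

Consider all configurations $z+\sum\theta_{G,k}\sigma^{G,k}$ with $\theta_{G,k}\in\{0,c,\dots,h^2\}$. There are finitely many choices of the groups, their cells and $\theta$. For each choice, the configuration is an invertible affine function of $z$, and $z$ has a density. Thus, almost surely, $J$ is differentiable at all of these configurations. In them, each coordinate differs from that of $z$ by at most $3h^2$. By Lemma~\ref{lem:basic}, the gradient component of every grouped agent has norm at most $\sqrt n(n+3)$.

From now on, write $g:=\nabla J(\hat z)$ and
\[
\alpha_{G,k}:=\frac1{|G|}\sum_{i\in G}g_i\cdot v_k(z_i)=\frac{\langle g,\sigma^{G,k}\rangle}{p_G},\qquad S:=\sum_Gp_G|\alpha_G|^2 ,
\]
where $\alpha_G=(\alpha_{G,0},\dots,\alpha_{G,n})$. Then $|\alpha_{G,k}|\le B$ and $S\le5n\|g\|^2$.

\begin{lem}[Irregular cells contain few agents]\label{lem:irregular}
For each core cell $Q$, $\E[N_Q^2\,1_{\{Q\text{ irregular}\}}]\le C$.
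\end{lem}
\begin{proof}
Fix a partner $Q'$. Let $P_i$ and $P_i'$ be the probabilities that $z_i$ lies in $Q$ and in $Q'$. The form of the density gives $P_i'\ge e^{-(n+1)}P_i$. If $N_Q>AN_{Q'}$, then $N_Q/A\le 2N_Q/A-N_{Q'}$. Therefore
\[
\E\big[e^{N_Q/A}1_{\{N_Q>AN_{Q'}\}}\big]\le\prod_i\big(1+P_i(e^{2/A}-1)-P_i'(1-e^{-1})\big)\le1,
\]
because $e^{2/A}-1\le(1-e^{-1})e^{-(n+1)}$. Sum over the $2n$ partners and use $N_Q^2\le2A^2e^{N_Q/A}$.
\end{proof}

There are $(3/h)^n$ core cells. Hence the expected number of agents in irregular cells is at most $Ch^{-n}$, and the expected number of groups is at most $C\min\{N,h^{-n}\}$.

\begin{lem}[Cell averages control individual agents]\label{lem:key}
Let $\gamma_1,\dots,\gamma_N\in\R^n$ satisfy $|\gamma_i|\le\max_{q\in\Omega}|\hat z_i-q|$ and
$(\gamma_i-g_j)\cdot(\hat z_i-\hat z_j)\le|\hat z_i-\hat z_j|^2$ for all $i,j$. Let $I$ be the set of agents that are not in irregular cells. Then
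\[
\frac1N\sum_{i\in I}|\gamma_i|^2\le C\big(S+h^2+h^2\|\zeta\|^2\big).
\]
\end{lem}
\begin{proof}
If $z_i$ is in no core cell, then $h|\zeta_i|\ge1$, and so $|\gamma_i|\le Ch|\zeta_i|$.

Now let $z_i$ lie in a regular cell $Q$. Choose $l$ with $|\gamma_{i,l}|=|\gamma_i|_\infty$, and assume that $\gamma_i\ne0$. Let $Q':=Q-\operatorname{sign}(\gamma_{i,l})(n+1)he_l$. Regularity gives $N_{Q'}\ge N_Q/A>0$. For each agent $j$ in $Q'$,
\[
-\gamma_i\cdot(z_j-z_i)\ge(n+1)h|\gamma_i|_\infty-h|\gamma_i|_1\ge h|\gamma_i|_\infty .
\]
We have $|z_i-z_j|\le Ch$. The vectors $\gamma_i$ and $g_j$ are bounded, and $\hat z$ differs from $z$ by at most $3h^2$ in each coordinate. The hypothesis therefore gives $(\gamma_i-g_j)\cdot(z_i-z_j)\le Ch^2$, and hence
\begin{equation}\label{eq:ahead}
h|\gamma_i|_\infty\le-g_j\cdot(z_j-z_i)+Ch^2 .
\end{equation}
Let $o'$ be the corner of $Q'$. Then $z_j-z_i=h(v_0(z_j)+b)$, where $b:=(o'-z_i)/h-\mathbf 1$ is bounded and does not depend on $j$. The average of $g_j\cdot(z_j-z_i)$ over a group $G$ in $Q'$ is thus $h(\alpha_{G,0}+\sum_kb_k\alpha_{G,k})$, which has magnitude at most $Ch|\alpha_G|$. Averaging \eqref{eq:ahead} over $Q'$ and squaring gives
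\[
|\gamma_i|^2\le Ch^2+\frac{C}{N_{Q'}}\sum_{G\text{ in }Q'}|G|\,|\alpha_G|^2\le Ch^2+\frac{CA}{N_Q}\sum_{G\text{ in }Q'}|G|\,|\alpha_G|^2 .
\]
Sum over the $N_Q$ agents of $Q$, and then over $Q$. Each cell is a partner of $2n$ cells, so the claim follows.
\end{proof}

By Lemma~\ref{lem:basic}, Lemma~\ref{lem:key} applies to $\gamma=g$. An agent $i\notin I$ forms a group $G=\{i\}$, for which $|g_i|\le|\alpha_G|$. Since $\E\|\zeta\|^2=2n$, we obtain
\begin{equation}\label{eq:gS}
\E\|g\|^2\le C\,\E S+Ch^2 .
\end{equation}

\begin{lem}[Accuracy of the signal]\label{lem:fd}
$\E\sum_Gp_G|\nu_G-\alpha_G|^2\le Ch^2$.
\end{lem}
\begin{proof}
Each group with $p_G<h^{n+2}$ contributes at most $Ch^{n+2}$. Together, these groups contribute at most $Ch^2$ in expectation.

Condition on $z$. Fix a group $G$ with $p_G\ge h^{n+2}$, an index $k$, and all components of $\theta$ except $s:=\theta_{G,k}$. Let $\psi(s):=J(\hat z)/p_G$, so that $\alpha_{G,k}=\psi'(s)$. Since $\|\sigma^{G,k}\|^2\le4np_G$, the function $\varphi(s):=\psi(s)-2ns^2$ is concave. Consequently,
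\[
\Big|\frac{\psi(s+c)-\psi(s)}c-\psi'(s)\Big|\le\varphi'(s)-\varphi'(s+c)+2nc .
\]
The right-hand side telescopes over the $h^{-2}$ values of $s$. Its mean is at most $h^2(2B+4nh^2)+2nc\le Ch^2$. Clipping does not increase the error and bounds it by $2B$, so the mean square error after clipping is also at most $Ch^2$. The evaluation errors change \eqref{eq:fd} by at most $2h^{n+7}/(cp_G)\le2h$, and rounding adds at most $h$. Finally, $\sum_Gp_G\le1$.
\end{proof}

\emph{Statement (i).} By \eqref{eq:super} and $\E\zeta=0$, we have $\E J(z)\le J(x)+nh^2$. Only grouped agents differ between $z$ and $\hat z$, so \eqref{eq:super} also gives $J(\hat z)\le J(z)+Ch^2$. This proves the first inequality.

Let $u:=-a\sum\nu_{G,k}\sigma^{G,k}$. Then $\langle g,u\rangle=-a\sum_Gp_G\,\alpha_G\cdot\nu_G$, and $\|u\|^2\le5na^2\sum_Gp_G|\nu_G|^2=a\sum_Gp_G|\nu_G|^2$. By (a3) and \eqref{eq:super},
\[
J(x^+)\le J(\hat z+u)\le J(\hat z)-\frac a2S+\frac a2\sum_Gp_G|\nu_G-\alpha_G|^2 .
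\]
The second inequality now follows from Lemma~\ref{lem:fd} and \eqref{eq:gS}.

\emph{Statement (ii).} Besides one evaluation at $\hat z$, each group needs at most $n+1$ evaluations. Its cell, $\theta_G$ and $\nu_G$ take $C\log(1/h)$ bits. It remains to count the bits for the dyadic subcubes.

Condition on the cell of every agent. The positions remain independent, and each has density at most $e^nh^{-n}$ on its cell. An agent of $Q$ thus shares its subcube of depth $\ell$ with another agent with probability at most $\min\{1,e^nN_Q2^{-n\ell}\}$. The expected depth needed to isolate it is therefore at most $C\log(2N_Q)$. With a self-delimiting code, the expected number of additional bits is at most $C\,\E\sum_{Q\text{ irregular}}N_Q\log(2N_Q)$. This is at most $CN\log(2N)$, and at most $Ch^{-n}$ by Lemma~\ref{lem:irregular}. The smaller of these two bounds is at most $C\min\{N,h^{-n}\}\log(1/h)$.

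\emph{Statement (iii).} The map $\Pi$ is nonexpansive, and $|\Pi z_i-z_i|\le h|\zeta_i|$. The average distance in a round is thus at most $2h\|\zeta\|+\|\hat z-z\|+\|u\|$. By Lemma~\ref{lem:fd} and $S\le5n\|g\|^2$, we have $\E\|u\|^2\le C\,\E\|g\|^2+Ch^2$. The same bound on the distance holds in a terminal round. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Consider $R:=h^{-2}$ nonterminal rounds, and let $\hat z^r$ be the base point of round $r$. Summing Theorem~\ref{thm:round}(i) and using Lemma~\ref{lem:basic} gives
\[
\kappa\sum_{r=1}^R\E\|\nabla J(\hat z^r)\|^2\le n/2+CRh^2\le C .
\]
The terminal state is $\hat z^r$ for an independent uniform $r$. Hence $\E\|\nabla J(x(\tau))\|^2\le Ch^2\le\varepsilon^2/3$ if $C_*$ is large, and Markov's inequality gives the required accuracy.

By Theorem~\ref{thm:round}(ii), a round lasts at most $C(1+\min\{N,h^{-n}\}/K)$ steps in expectation. This gives the bound on $\E\tau$. By Theorem~\ref{thm:round}(iii) and the Cauchy--Schwarz inequality, $\E D(\tau)/N\le C\sqrt R+CRh\le C/h$. \qed

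\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The objective will be a minimum of nested wells and of a narrow valley that passes through all of them. A few large clusters of agents encode the position along the valley. Many small clusters encode hidden vectors, which must be learned one after another. The auxiliary symbols below are local to this appendix.

We use one standard fact. If $\omega$ is uniform on the unit sphere of $\R^k$ and $P$ is a fixed orthogonal projection of rank $q$, then for $t\ge0$,
\begin{equation}\label{eq:levy}
\Pr\{|P\omega|>\sqrt{q/k}+t\}\le2e^{-\kappa kt^2},
\end{equation}
with an absolute constant $\kappa$. This is the concentration of Lipschitz functions on the sphere \cite[Theorem 5.1.4]{Ver}, combined with $\E|P\omega|\le\sqrt{q/k}$.

\subsection{Encoding vectors by unlabeled agents}

Let $d$ and $m$ be integers between $1$ and $N/2$. Choose $d$ \emph{coarse} sites and $m$ \emph{fine} sites $q_j$, with pairwise disjoint open balls of radii $\varrho_j$ around them inside $\Omega$. Grids in the two halves of $\Omega$ allow $\varrho_j=c_1d^{-1/n}$ for the coarse sites and $\varrho_j=c_1m^{-1/n}$ for the fine sites, with $c_1=c_1(n)>0$. Give the sites integer capacities $Np_j$ that sum to $N$, where $p_j\ge1/(4d)$ for coarse sites and $p_j\ge1/(4m)$ for fine sites. Let
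\[
W(x)^2:=\min\frac1N\sum_i|x_i-q_{j(i)}|^2,
\]
where the minimum is over the assignments $j(\cdot)$ that fill these capacities.

Fix a smooth $\chi:\R^n\to[0,1]$ that equals $1$ for $|\xi|\le1/4$ and $0$ for $|\xi|\ge1/2$. Put
\[
\psi_j(\xi):=e_1\cdot(\xi-q_j)\,\chi\Big(\frac{\xi-q_j}{\varrho_j}\Big),\qquad F_j(x):=\frac1{N\sqrt{p_j}}\sum_i\psi_j(x_i).
\]
The Hessian of $\psi_j$ has norm at most $C_\chi/\varrho_j$. Let $\delta:=\min\{1/32,1/(2C_\chi)\}$. Call $y\in\R^{d+m}$ \emph{admissible} if $|y_j|\le\delta\varrho_j\sqrt{p_j}$ for all $j$. The function
\begin{equation}\label{eq:Ey}
E_y(x):=W(x)^2-2y\cdot F(x)+|y|^2
\end{equation}
behaves like a squared distance to $y$, in the following sense.

\begin{lem}\label{lem:embed}
There are measurable maps $w(x)\in\R^{d+m}$ and $\phi(x)\ge0$ such that every admissible $y$ has the following properties.
\begin{enumerate}
\item[(i)] $|w(x)-y|^2+\frac12\phi(x)\le E_y(x)\le|w(x)-y|^2+\frac32\phi(x)$.
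\item[(ii)] $\lambda E_y\in\cJ$ for $0<\lambda\le1/3$.
\item[(iii)] $|\partial E_y|(x)\ge\sqrt{2E_y(x)}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\Psi:=\sum_jy_j\psi_j/\sqrt{p_j}$, so that $y\cdot F(x)=\frac1N\sum_i\Psi(x_i)$. Choose an optimal assignment by a fixed tie-breaking rule, and write $\xi_i:=x_i-q_{j(i)}$. Call agent $i$ \emph{near} if $|\xi_i|\le\varrho_{j(i)}/4$, and \emph{far} otherwise. Define
\[
w_j:=\frac1{N\sqrt{p_j}}\sum_{i\text{ near},\ j(i)=j}e_1\cdot\xi_i,\qquad \phi:=W^2-|w|^2 .
\]
The Cauchy--Schwarz inequality gives $\phi\ge\frac1N\sum_{i\text{ far}}|\xi_i|^2$. Moreover,
\[
E_y=|w-y|^2+\phi-\frac2N\sum_{i\text{ far}}\Psi(x_i).
\]
If a far agent lies in the support of $\psi_k$, then $|\xi_i|\ge\varrho_k/4$, whether or not $k=j(i)$. Hence $2|\Psi(x_i)|\le\delta\varrho_k^2\le\frac12|\xi_i|^2$, which proves (i).

Next, $E_y$ is the minimum over assignments of
\[
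\frac1N\sum_i\big(|x_i-q_{j(i)}|^2-2\Psi(x_i)+y_{j(i)}^2/p_{j(i)}\big).
\]
The Hessian of each summand has its eigenvalues in $[1,3]$, which gives (a2) for $\lambda E_y$. The condition (a1) is clear. The condition (a3) holds because $\Psi$ vanishes outside the interior of $\Omega$ and all sites lie in $\Omega$. This proves (ii).

Each summand vanishes, together with its gradient, at $q_j+y_je_1/\sqrt{p_j}$, where $j=j(i)$. By strong convexity, its squared gradient is at least twice its value. The function of an optimal assignment lies above $E_y$ and equals it at $x$, which proves (iii).
\end{proof}

\subsection{The hard objective}

Let $L:=\log_2(1/\varepsilon)$ and $c_0:=\delta c_1/8$. Let $d:=\lceil C_0L\rceil$, where $C_0=C_0(n,p)$ is chosen below, and assume that $N\ge2d$. Set
\[
\lambda_0:=\tfrac13(2L)^{-12},\quad \eta:=\frac{4\varepsilon}{\lambda_0},\quad b:=\frac{\eta}{\lambda_0},\quad
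m:=\Big\lfloor\min\Big\{\frac N2,\Big(\frac{c_0}{b\sqrt d}\Big)^n\Big\}\Big\rfloor,\quad \beta_1:=\frac{c_0}{b\,d^2}.
\]
For small $\varepsilon$, we have $d\le m\le\varepsilon^{-n}$ and $16\le\beta_1\le1/\varepsilon$. Define $\beta_{\ell+1}:=\sqrt{\beta_\ell}$, and let $\Lambda$ be the index with $2\le\beta_{\Lambda+1}<4$. Then $2^\Lambda\le L$. For $1\le\ell\le\Lambda+1$, put
\[
s_\ell:=b\beta_\ell,\qquad \lambda_\ell:=2^{12\ell}\lambda_0 .
\]
These numbers satisfy $s_{\ell+1}\le s_\ell/2$, $s_\ell\ge2b$ and $\lambda_\ell\le1/3$.

Build an ordered tree with its root at level $0$. For $1\le\ell\le\Lambda+1$, each node at level $\ell-1$ has $\lfloor\beta_\ell/2\rfloor$ children. In particular, each leaf is an only child. Since $\prod_{\ell\le\Lambda}\beta_\ell=\beta_1^2/\beta_{\Lambda+1}^2$, the number $M$ of leaves satisfies
\begin{equation}\label{eq:M}
\beta_1^2/(16L^2)\le M\le\varepsilon^{-2}.
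\end{equation}

Give each nonroot node $f$ an independent uniform unit vector $\omega_f$. It lies in the fine block $\R^m$ if $f$ is a leaf, and in the coarse block $\R^d$ otherwise. List the nodes in depth-first preorder. The root has \emph{center} $0$ and \emph{depth} $0$. A node $f$ at level $\ell\ge1$ has center and depth
\[
y_f:=y_{\text{parent of }f}+s_\ell\,\omega_f,\qquad v_f:=v_{\text{predecessor of }f}+\eta s_\ell .
\]
Let $\Gamma$ be the polygonal path through the points $(y_f,v_f)$ in this order. A node at level $\ell$ and its predecessor have centers at distance at most $3s_\ell$. Hence
\begin{equation}\label{eq:slope}
|y-y'|\le3|v-v'|/\eta\qquad\text{for }(y,v),(y',v')\in\Gamma .
\end{equation}
Let $\Delta_\ell$ be the depth gained from a node at level $\ell-1$ to its last descendant. Then $\Delta_\ell=\lfloor\beta_\ell/2\rfloor(\eta s_\ell+\Delta_{\ell+1})$, with $\Delta_{\Lambda+2}=0$. Backward induction, using $\beta_{\ell+1}^2=\beta_\ell$, gives
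\begin{equation}\label{eq:Delta}
\Delta_\ell\le\eta b\beta_\ell^2=\lambda_0s_\ell^2 .
\end{equation}

Define $J$ as the pointwise minimum of the following \emph{pieces}:
\begin{itemize}
\item the \emph{wells} $\lambda_\ell E_{y_f}-v_f$, for all nodes $f$ at levels $\ell=0,\dots,\Lambda$;
\item the \emph{valley pieces} $\frac13E_y-v$, for all $(y,v)\in\Gamma$.
\end{itemize}
Let $\mathcal A$ be the event that $|\omega_f|_\infty\le\sqrt{d/m}$ for every leaf $f$, and $|\omega_f\cdot\omega_{f'}|\le1/24$ for all $f\ne f'$. On $\mathcal A$, every center on $\Gamma$ has coarse coordinates of magnitude at most $2s_1=2c_0d^{-2}$. Its fine coordinates have magnitude at most $4b\sqrt{d/m}\le4c_0m^{-1/n-1/2}$. All of these centers are therefore admissible, and $J\in\cJ$ by Lemma~\ref{lem:embed}(ii).

\begin{lem}[No early stationary points]\label{lem:nostat}
Assume $\mathcal A$. If the minimum defining $J(x)$ is attained by a piece whose depth is at most that of leaf $M-1$, then $|\partial J|(x)>\varepsilon$.
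\end{lem}
\begin{proof}
Let the piece be $\lambda E_y-v$, where $(y,v)\in\Gamma$ and $\lambda\ge\lambda_0$. The depth remaining along $\Gamma$ is at least $\eta s_{\Lambda+1}\ge\eta^2$. So there is a point $(y',v')\in\Gamma$ with $v'=v+\eta^2/12$, and $|y'-y|\le\eta/4$ by \eqref{eq:slope}. Lemma~\ref{lem:embed}(i) gives $E_{y'}\le3E_y+2|y-y'|^2$. Hence
\[
-v\le J(x)\le\tfrac13E_{y'}(x)-v'\le E_y(x)-\eta^2/24-v .
\]
Thus $E_y(x)\ge\eta^2/24$. The piece lies above $J$ and equals it at $x$, so Lemma~\ref{lem:embed}(iii) yields $|\partial J|(x)\ge\lambda_0\eta/\sqrt{12}>\varepsilon$.
\end{proof}

For $1\le r\le M$, let $J_r$ be the minimum of the pieces whose depth is at most that of leaf $r$. Call a node \emph{hidden at stage $r$} if it is leaf $r$ or comes later in the preorder.

\begin{lem}[Later pieces are invisible]\label{lem:hide}
Assume $\mathcal A$. Suppose that $w=w(x)$ satisfies
\begin{equation}\label{eq:decor}
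|\omega_f\cdot(w-y_a)|\le|w-y_a|/24
\end{equation}
for every node $f$ hidden at stage $r$ and every proper ancestor $a$ of leaf $r$. Then $J(x)=J_r(x)$.
\end{lem}
\begin{proof}
Consider a piece $\lambda E_y-v$ that is omitted from $J_r$. We can write
\[
(y,v)=(1-\theta)(y_{f_1},v_{f_1})+\theta(y_{f_2},v_{f_2}),\qquad0\le\theta\le1,
\]
where $f_1$ is hidden and $f_2$ is its successor. For the well of a node, we take $f_1$ to be that node and $\theta=0$.

For $i=1,2$, let $a_i$ be the deepest proper ancestor of leaf $r$ whose subtree contains $f_i$. Let $f_i'$ be the child of $a_i$ whose subtree contains $f_i$, and let $\ell_i$ be the level of $f_i'$. Both $f_1'$ and $f_2'$ are hidden. Subtrees are intervals of the preorder, so $a_1$ lies in the subtree of $a_2$, and $\ell_2\le\ell_1$. Put
\[
a:=a_1,\qquad U:=|w-y_a|,\qquad R:=\max\{(1-\theta)s_{\ell_1},\theta s_{\ell_2}\}\ge s_{\ell_1}/2 .
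\]

Expand
\[
y-y_a=(1-\theta)(y_{f_1}-y_{a_1})+\theta(y_{f_2}-y_{a_2})-\theta(y_{a_1}-y_{a_2})
\]
in the vectors $\omega_f$. The absolute values of the coefficients sum to at most $2(1-\theta)s_{\ell_1}+4\theta s_{\ell_2}\le6R$. Negative coefficients occur only at proper ancestors of leaf $r$. Hence one of $\omega_{f_1'}$ and $\omega_{f_2'}$, which we call $\omega$, has a coefficient of at least $R$. By $\mathcal A$,
\[
|y-y_a|\le6R,\qquad\omega\cdot(y-y_a)\ge R-6R/24=3R/4 .
\]
Together with \eqref{eq:decor}, this gives $|w-y|\ge\max\{3R/4-U/24,\ U-6R\}$. Treating the cases $U\le12R$ and $U>12R$ separately, we obtain $|w-y|\ge\max\{R/4,U/48\}$. Therefore
\[
2^{12}|w-y|^2\ge U^2+64R^2 .
\]

The well of $a$ has the weight $\lambda':=\lambda_{\ell_1-1}$, and $\lambda\ge\lambda_{\ell_1}=2^{12}\lambda'$. Lemma~\ref{lem:embed}(i) now yields
\[
\lambda E_y(x)\ge\lambda'E_{y_a}(x)+64\lambda_0R^2 .
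\]
On the other hand, \eqref{eq:Delta}, $\eta=\lambda_0b$ and $b\le R$ give
\[
v-v_a\le\Delta_{\ell_1}+\theta\eta s_{\ell_2}\le5\lambda_0R^2 .
\]
The omitted piece thus exceeds the well of $a$ at $x$, and this well is included in $J_r$.
\end{proof}

\subsection{Counting the steps}

Fix a $K$-action law and $x(0)$, and extend the law arbitrarily to answers that no member of $\cJ$ can produce. Divide the steps $t=0,1,\dots$ into stages of length
\[
k:=\max\Big\{1,\Big\lfloor\frac m{4608(K+1)}\Big\rfloor\Big\}.
\]
Consider the \emph{simulated run} over the stages $r=1,\dots,M-1$, in which the queries of stage $r$ are answered by $J_r$. We show that, with high probability, all of these queries satisfy \eqref{eq:decor}.

If $f$ comes after leaf $r$, then $\omega_f$ is independent of the queries of stage $r$ and of $y_a$. By \eqref{eq:levy} with $q=1$, each such instance of \eqref{eq:decor} fails with probability at most $2e^{-\kappa d}$.

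Now let $f$ be leaf $r$. The vector $y_a$ has no fine component, so it suffices that $|\omega_f\cdot w^{\mathrm{fine}}|\le|w^{\mathrm{fine}}|/24$. If $k=1$, the queries of the stage are independent of $\omega_f$, and the same bound applies.

Suppose that $k\ge2$. Condition on the seed and on the vectors of all other nodes. The only pieces of $J_r$ that involve $\omega_f$ have centers $y_{\text{parent of }f}+\theta s_{\Lambda+1}\omega_f$, whose norms do not depend on $\omega_f$. By \eqref{eq:Ey}, the answer $J_r(x)$ therefore depends on $\omega_f$ only through $\omega_f\cdot F^{\mathrm{fine}}(x)$. Apply the Gram--Schmidt process to the vectors $F^{\mathrm{fine}}(x)$ and $w^{\mathrm{fine}}(x)$ of the successive queries of the stage. Pad the result to exactly $q:=2k(K+1)\le m/48^2$ orthonormal vectors. Each of them is determined by the inner products of $\omega_f$ with the earlier ones. By rotational invariance, applied one vector at a time, the $q$ inner products have the same joint law as the first $q$ coordinates of $\omega_f$. By \eqref{eq:levy}, the projection of $\omega_f$ onto their span has norm at most $1/24$, except with probability $2e^{-\kappa m}\le2e^{-\kappa d}$. This gives the required inequality for all queries of the stage.

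Each single inequality in the definition of $\mathcal A$ also fails with probability at most $2e^{-\kappa d}$, by \eqref{eq:levy}. There are at most $(\Lambda+2)M$ nodes and $M\max\{m,K+1\}$ queries. For small $\varepsilon$, the total number of events above is thus at most $\varepsilon^{-C'}$, where $C'$ depends on $n$ and $p$ but not on $C_0$. Choose $C_0$ so large that all of them hold simultaneously with probability at least $9/10$.

On this event, Lemma~\ref{lem:hide} and induction on $t$ show that the run on $J$ coincides with the simulated run. By Lemma~\ref{lem:nostat}, no state $x(t)$ with $t<(M-1)k$ is $\varepsilon$-stationary. Conditionally on $\mathcal A$, this event has probability at least $9/10$, and the law succeeds with probability at least $2/3$. Hence $\Pr\{\tau\ge(M-1)k\mid\mathcal A\}\ge1/2$, and some $J\in\cJ$ has $\E\tau\ge(M-1)k/2$.

Finally, $k\ge\kappa(1+m/K)$ and $m\ge\min\{N,\varepsilon^{-n}\}/L^C$. By \eqref{eq:M}, $M-1\ge\varepsilon^{-2}/L^C$. This proves \eqref{eq:lower}. \qed

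\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

We first show that every round satisfies
\begin{equation}\label{eq:PL}
\E J(\hat z)\le C\,\E\|\nabla J(\hat z)\|^2+Ch^2 .
\end{equation}
For assignment, $g_i=\hat z_i-y_{\pi(i)}$ for an optimal $\pi$. Hence $2J(\hat z)=\|g\|^2$, and \eqref{eq:PL} holds.

For coverage, take optimal measures $\rho_i$ in \eqref{eq:cover} at $\hat z$. The corresponding quadratic lies above $J$ and equals it at $\hat z$, so $g_j=\hat z_j-\int q\,\rho_j(dq)$. For $q\in\operatorname{supp}\rho_i$ and $q'\in\operatorname{supp}\rho_j$, we have $(q-q')\cdot(\hat z_i-\hat z_j)\ge0$. Otherwise, exchanging small equal masses near $q$ and $q'$ would lower the cost.

Let $q_i$ be a point of $\operatorname{supp}\rho_i$ farthest from $\hat z_i$, and put $\gamma_i:=\hat z_i-q_i$. Integrating the last inequality over $q'$ shows that $\gamma$ satisfies the hypotheses of Lemma~\ref{lem:key}. Also $2J(\hat z)\le\|\gamma\|^2$. An agent in an irregular cell has $|\gamma_i|\le C$, and the expected number of such agents is at most $Ch^{-n}$. Therefore
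\[
\E J(\hat z)\le C\,\E S+Ch^2+Ch^{-n}/N .
\]
Since $S\le5n\|g\|^2$ and $N\ge h^{-n-2}$, this gives \eqref{eq:PL}.

Let $x^r$ be the state after $r$ rounds. Combining \eqref{eq:PL} with Theorem~\ref{thm:round}(i) gives
$\E J(x^{r+1})\le(1-\kappa)\E J(x^r)+Ch^2$ for some $\kappa\in(0,1)$. Hence
\[
\E J(x^r)\le(1-\kappa)^rJ(x(0))+Ch^2 .
\]
As $J(x(0))\le n/2$, the right-hand side is at most $\varepsilon^2/2$ when $C_*$ is large and $r\ge C\log(1/\varepsilon)$. The number of evaluations follows from Theorem~\ref{thm:round}(ii).

Both objectives satisfy $\|\nabla J\|^2\le2J$. By Theorem~\ref{thm:round}(i) and (iii), the expected average distance in round $r+1$ is at most $C(1-\kappa)^{r/2}\sqrt{J(x(0))}+Ch$. Summing over the rounds gives the bound on the distance. \qed

\end{document}
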